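# Pulse-Train Exploration in Scalar, Static, Non-linear Optimization with an Unknown Horizon or a Drifting Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to explore a static non-linear system with one unknown parameter when no final time is given. The input is unconstrained, the noise is Gaussian and the cost grows quadratically. A large input $u$ carries information of order $|u|^{2k}$ with $k>1$, while the optimal input is uninformative for some parameter value. Under smoothness assumptions, we determine the exact asymptotic minimax regret over all adaptive policies that do not know the horizon $T$. It is of order $T^{1/(k+1)}$ and exceeds the known-horizon value by an explicit factor, which increases from $\sqrt2$ to $e$ with $k$. It is attained by isolated pulses at geometrically spaced times. Near a least favourable parameter, every optimal policy must use the same spacing and amplitudes for all but a vanishing fraction of its pulses. Decaying white noise cannot do better than order $\sqrt T$. For the measurement $\theta|u|^k$ with a quadratic cost and a slowly drifting Gauss–Markov parameter, we also obtain the exact asymptotics of the optimal average regret. It is approached by switching between no exploration and periodic pulses.

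## I. Introduction

A controller that learns while it operates must pay for its own experiments, and regret puts this payment and the loss due to model errors into one criterion [2]. For the linear quadratic regulator the optimal regret grows as $\sqrt T$ [3], a rate reached up to logarithms by white noise whose variance decays as $1/\sqrt t$ [4]. Work based on experiment design has questioned this schedule. When the horizon is known, it appears better to spend all the excitation at the start [5], [6].

Wang, Pasquini, Colin and Hjalmarsson [1] brought this question to static non-linear systems, where information can be a convex function of the excitation energy. They approximated the regret through the Fisher information, assuming an unbiased and efficient estimator. They then showed that an upper bound on this approximation is minimized by *lazy* exploration (none at all) or by *immediate* exploration (one pulse at the first instant). Their design needs the horizon and the true parameter, and its asymptotic behaviour was left open. For information that is linear in the probe variance, Gradina [7] has since found the sharp known-horizon constant of the actual regret, and shown that a $1/\sqrt t$ schedule loses a factor $\sqrt2$.

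A process under real-time optimization rarely has a known final time, and its parameters move. One initial pulse is then not enough. In the linear case one would return to decaying or persistent noise. We show that with superlinear information this loses in the order of the regret, and that immediate exploration should instead be repeated. All results concern the actual regret and arbitrary adaptive policies, under the assumptions of Section II.

1. For an unknown horizon we find the exact minimax constant, and a policy that attains it without knowing the parameter (Theorem 1).
2. We show that its pulse train is necessary near a least favourable parameter (Theorem 2).
3. For a drifting parameter in a power-law model, which includes the example of [1], we find the exact small-drift regret and the boundary between lazy and periodic exploration (Theorem 3).

Exact prices for not knowing the horizon are rare; the two-expert problem [8] is a notable case. Geometric sequences with a random phase, and the constant $e$, come from online bidding and multislope ski rental [9], [10]. Our pulse cycles are analogues of $(s,S)$ inventory policies [11]. Experimentation under drift has been studied for a two-state demand [12] and through regret rates [13], and threshold rules are known for costly observation of a Kalman filter [14]. Our statistical lower bound uses the integration by parts behind the van Trees inequality [15], with a data-dependent weight in the spirit of [16], and the prior scale $T^{-1/4}$ also used in [7].

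## II. Problem statement

At time $t$ we apply $u_t\in\mathbb R$ and measure
$$y_t=h(u_t,\theta)+e_t .$$
The $e_t$ are independent standard Gaussian variables; another known variance can be absorbed into $h$. The unknown $\theta$ lies in a compact interval $\Theta$ with non-empty interior. The cost $\Phi(u,\theta)$ is minimized at $u=U(\theta)$, and we write $r(u,\theta)=\Phi(u,\theta)-\Phi(U(\theta),\theta)$.

A *policy* chooses $u_t$ from $y_1,\dots,y_{t-1}$ and an independent random seed. Its regret is
$$R_T(\theta)=\sum_{t=1}^T\mathbb E_\theta\, r(u_t,\theta).$$
It is *horizon-free* if it does not depend on $T$.

**Assumption 1.** $U$ is continuously differentiable with $U'\neq0$, and $r(u,\theta)=Q(u,\theta)(u-U(\theta))^2$ with $Q$ continuous and positive. As $|u|\to\infty$, $Q(u,\theta)\to q(\theta)>0$ uniformly in $\theta$.

**Assumption 2.** The functions $h,h_\theta,h_{\theta\theta}$ are continuous and $h_\theta$ is locally Lipschitz. For some $k>1$, $|h_\theta(u,\theta)|/|u|^k\to\chi(\theta)>0$ uniformly in $\theta$ as $|u|\to\infty$, and $|h_{\theta\theta}|\le C(1+|u|^k)$.

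**Assumption 3.** With $S(\theta)=|h_\theta(U(\theta),\theta)|$, the set $Z=\{\theta:S(\theta)=0\}$ is not empty.

Thus $Z$ consists of the parameters whose optimal input carries no Fisher information. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Example 1.** The example of [1] has $\Phi=u^2+2(\theta+1)u$ and $h=\theta u^2$. If $-1\in\Theta$, the assumptions hold with $k=2$, $Q=q=\chi=1$ and $Z=\{-1\}$.

## III. Regret bound & model uncertainty

### A. Model uncertainty

Define
$$\gamma=\frac1{k+1},\qquad A(\theta)=Q(U(\theta),\theta)U'(\theta)^2,\qquad \kappa=\Big(\frac{A}{q\chi^2}\Big)^\gamma,\qquad K=q\kappa,\qquad K^*=\max_ZK .$$
A large input with $u^2=\kappa x$ costs about $Kx$. An efficient estimate based on it causes a loss of about $K/x^k$ per step, because $A/(\chi^2\kappa^k)=K$.

The expected Fisher information cannot turn this calculation into a lower bound, since rare, very large inputs make it arbitrarily large at little expected cost. We need the information actually collected along the trajectory.

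Fix $\theta^*\in Z$. Let $I_N\subset\Theta$ be an interval of length $N^{-1/4}$ containing $\theta^*$, with left end $\theta_N$. Give $\theta$ the prior density $\varpi_N\propto\sin^4(\pi N^{1/4}(\theta-\theta_N))$ on $I_N$, and let $\bar R_T$ be the regret averaged over this prior.

**Lemma 1.** *Let Assumptions 1–3 hold, and fix $\eta\in(0,1/4)$ and an integer $L\ge1$. There is $M$ with the following property. Put*
$$x_t=\frac{u_t^2\,1\{|u_t|\ge M\}}{\kappa(\theta^*)},\qquad J(t)=\eta N^{1-\gamma}+\sum_{s\le t}x_s^k,\qquad \mathcal C(T)=\sum_{t\le T}x_t+\int_0^T\frac{dt}{J(t)} .$$
*For every sequence of policies with $\bar R_{LN}=O(N^\gamma)$ as $N\to\infty$,*
$$\bar R_T\ge(1-2\eta)K(\theta^*)\,\mathbb E\,\mathcal C(T)-o(N^\gamma)\qquad\text{uniformly in }T\le LN. \tag{1}$$

*Proof.* See Appendix A.

### B. The cost of one exploration cycle

For $D>0$,
$$\min_{X>0}\,(X+DX^{-k})=c_kD^\gamma,\qquad c_k=(1+1/k)k^\gamma, \tag{2}$$
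and the minimizer is $(kD)^\gamma$. Let $a_k>0$ solve $a\coth a=(k+1)/2$, and set
$$D(\ell)=\frac{(\ell-1)^2}{(1-\gamma)\ell},\qquad \lambda=e^{2a_k},\qquad \Lambda=\lambda^{1/(1-\gamma)},\qquad X^*=(kD(\lambda))^\gamma,$$
$$\boxed{\ \rho_k=\frac{k\,D(\lambda)^\gamma}{\log\lambda}\ } \tag{3}$$
The next lemma concerns a pulse of normalized energy $X$ that multiplies the information by $\ell$.

**Lemma 2.** *For $X>0$ and $\ell>1$,*
$$\Delta(X,\ell):=X+D(\ell)X^{-k}-\frac{\rho_kc_k}{k}\log\ell\ \ge\ 0,$$
*with equality only at $(X^*,\lambda)$. Outside any neighbourhood of this point, $\Delta\ge c\,(X+\log\ell)$ for some $c>0$. Moreover, $\rho_k$ increases strictly from $\sqrt2$ to $e$ as $k$ goes from $1$ to $\infty$.*

*Proof.* See Appendix B.

## IV. Theoretical results

### A. Unknown horizon

**Definition 1 (pulse-train policy).** Let $\omega_t=(\log t)^{-(k-1)/8}$ and draw $\xi$ uniformly from $[0,1]$. The *slots* are the odd integers nearest to $\Lambda^{j+\xi}$, $j\geq1$. The *pilot times* are $2^{2^i}$, $i\ge0$. Set $u_1=0$.

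For $t\ge3$, let $\tilde\theta_t$ minimize $|y_s-h(u_s,\cdot)|$ over $\Theta$, where $s$ is the latest pilot time before $t$. Let $B_t=\Theta\cap[\tilde\theta_t-\omega_t,\tilde\theta_t+\omega_t]$.

- At a pilot time, apply $u_t=(\log t)^{(k+1)/(4k)}$.
- At a slot with $S(\tilde\theta_t)\le2\sqrt{\omega_t}$, apply the pulse $u_t=(\kappa(\tilde\theta_t)X^*t^\gamma)^{1/2}$.
- Otherwise apply $u_t=U(\hat\theta_t)$, where $\hat\theta_t$ minimizes $|F_t|$ over $B_t$ and
$$F_t(\vartheta)=\sum_{s\in\mathcal T}d_s\,\big(y_s-h(u_s,\vartheta)\big).$$
If $S(\tilde\theta_t)\le\sqrt{\omega_t}$, then $\mathcal T$ is the set of slots in $[\sqrt t,t)$ and $d_s=s^{(1-\gamma)/2}$. If not, $\mathcal T$ is the set of times in $[\sqrt t,t)$ that are neither slots nor pilot times, and $d_s=1$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) With known horizon, the minimax regret is $(c_kK^*+o(1))T^\gamma$.*

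*(b) Every horizon-free policy satisfies*
$$\limsup_{T\to\infty}\,T^{-\gamma}\sup_{\theta\in\Theta}R_T(\theta)\ \ge\ \rho_k\,c_kK^*. \tag{4}$$

*(c) The pulse-train policy attains equality in (4). At every $\theta\notin Z$ it also satisfies*
$$R_T(\theta)\le\big(A(\theta)/S(\theta)^2+o(1)\big)\log T .$$

*Proof.* See Appendices C and D.

Part (a) is the benchmark, and its value is that of immediate exploration. Parts (b) and (c) show that the price of not knowing the horizon is exactly $\rho_k$. Both this price and the spacing $\Lambda$ depend on the system only through $k$. The logarithmic bound in (c) is the regret that the Cramér–Rao approximation assigns to lazy exploration.

The next theorem is a horizon-free counterpart of the structural result of [1].

**Theorem 2.** *Let Assumptions 1–3 hold, and consider any horizon-free policy that attains equality in (4). Let $\theta^*\in Z$ maximize $K$, put $E^*=\kappa(\theta^*)X^*$, and fix $0<\zeta<E^*$.*

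*Call $t$ a pulse if $u_t^2\ge\zeta t^\gamma$. Call it regular if, in addition, $|u_t^2t^{-\gamma}-E^*|\le\zeta$ and the next pulse $t'$ satisfies $|t'/t-\Lambda|\le\zeta$. Let $n_p$ and $n_r$ count the pulses and the regular pulses in $(N,LN]$. Then, with $\theta$ drawn from $\varpi_N$,*
$$\lim_{L\to\infty}\ \limsup_{N\to\infty}\ \frac{\mathbb E\big[\,|n_p-\log_\Lambda L|+(n_p-n_r)\big]}{\log L}=0 .$$

*Proof.* See Appendix E.

**Remark 1.** Any family of known-horizon policies with unbounded minimax regret can be made horizon-free at a factor of at most $e+o(1)$, by the bidding strategy of [9]. One restarts with the longest horizons whose minimax regrets fit the budgets $e^{j+\xi}$. The first budget above a large number $R$ has mean $(e-1)R$, and including the earlier budgets multiplies this by at most $e/(e-1)$. Since $\rho_k\to e$, no conversion that works for all our systems has a smaller factor. At the other end, as $k\downarrow1$, we have $\Lambda\to1$ and $\rho_k\to\sqrt2$. The pulses merge, and the factor of the decaying schedule in [7] reappears.

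**Remark 2.** Theorem 2 forces the pulse magnitude to concentrate. This agrees with the numerical observation in [1] that a binary pulse outperforms a Gaussian one.

### B. Drifting parameter

For $k>1$ and a fixed $\theta^\circ\in\mathbb R$, consider
$$y_t=\theta_t|u_t|^k+e_t,\qquad r_t=(u_t-\vartheta_t)^2,\qquad \vartheta_t=\theta^\circ-\theta_t,\qquad \theta_{t+1}=\sqrt{1-\epsilon^2}\,\theta_t+\epsilon\nu_t . \tag{5}$$
Here $\theta_1$, the $\nu_t$ and the $e_t$ are independent standard Gaussian variables. Let $\mathcal J(\epsilon)$ be the infimum over all policies of $\limsup_T T^{-1}\sum_{t\le T}\mathbb E r_t$.

Under any policy, $\vartheta_t$ given the past is Gaussian. Its mean $m_t$ and variance $P_t$ are given by the Kalman filter, and
$$\mathbb Er_t=\mathbb E[(u_t-m_t)^2+P_t],\qquad P_{t+1}=\frac{(1-\epsilon^2)P_t}{1+|u_t|^{2k}P_t}+\epsilon^2. \tag{6}$$

For $\beta\ge0$ and $0<a<b<1/\beta$, with $1/0=\infty$, define
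$$G(\beta;a,b)=\frac{(a^{-1}-b^{-1})^{1/k}+\int_a^b\frac{w\,dw}{1-\beta^2w^2}}{\int_a^b\frac{dw}{1-\beta^2w^2}},\qquad G(\beta)=\min\Big\{\frac1\beta,\ \inf_{a,b}G(\beta;a,b)\Big\}. \tag{7}$$
These are average costs for a normalized variance that obeys $\dot w=1-\beta^2w^2$. Lazy exploration costs $1/\beta$. Resetting $w$ to $a$ by a pulse whenever it reaches $b$ costs $G(\beta;a,b)$.

**Theorem 3.** *For the model (5), as $\epsilon\to0$,*
$$\mathcal J(\epsilon)=(1+o(1))\ \frac{e^{-(\theta^\circ)^2/2}}{\sqrt{2\pi}}\ \epsilon^{\frac{2k^2+1}{2k^2+k}}\int_{\mathbb R}G(|\mu|^k)\,d\mu .$$
*This value is attained within any factor $1+\eta$, for small $\epsilon$, by a rule that applies $u_t=m_t$ until $P_t$ reaches a threshold depending on $m_t$, and then applies one pulse.*

*The variable $\mu$ stands for $m_t/\epsilon^{1/(2k^2+k)}$. The integrand equals its lazy value $|\mu|^{-k}$ exactly when $|\mu|\ge\mu_*$, where*
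$$\mu_*^{2k+1}=\max_{0<a<1}\Big(\frac a{1-a}\Big)^{1/k}\log\frac2{1+a}.$$

*Proof.* See Appendix F.

### C. Bounded excitation

**Proposition 1.** *(a) Let Assumptions 1–3 hold. Suppose that the inputs are uniformly bounded, or that $u_t=U(\hat\theta_t)+\sigma_t\bar\alpha_t$. Here $\hat\theta_t\in\Theta$ is any estimate, $\{\sigma_t\}$ is a bounded deterministic sequence, and the $\bar\alpha_t$ are i.i.d., independent of the past, with zero mean, unit variance and a finite moment of order $2k$. Then $\sup_\theta R_T\ge c\sqrt T$ for large $T$.*

*(b) In the model (5), a policy whose inputs are bounded independently of $\epsilon$ has average regret at least $c\,\epsilon^{(2k+1)/(3k)}$ for small $\epsilon$.*

*Proof.* See Appendix G.

For every $k>1$, both bounds are polynomially larger than the optimal values in Theorems 1 and 3.

## V. Example (continued)

In Example 1 we have $K^*=1$, $a_2\approx1.288$ and $\rho_2\approx1.990$. The table gives the worst-case regret as $T\to\infty$.

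| Exploration | Horizon | Regret |
|---|---|---|
| Pilot and one pulse (optimal) | known | $1.890\,T^{1/3}$ |
| Pulse train (optimal) | unknown | $3.760\,T^{1/3}$ |
| Decaying white noise | unknown | at least $c\sqrt T$ |

The optimal pulses have energy $u_t^2\approx3.23\,t^{1/3}$, and the ratio of consecutive pulse times is about $47.6$.

With drift, the example becomes (5) with $k=2$ and $\theta^\circ=-1$. The optimal average regret is of order $\epsilon^{9/10}$, whereas bounded inputs give at least order $\epsilon^{5/6}$. Lazy exploration suffices while $|m_t|\ge\mu_*\epsilon^{1/10}$, with $\mu_*\approx0.78$. Inside this band, the threshold rule applies pulses of amplitude of order $\epsilon^{-1/5}$ at intervals of order $\epsilon^{-6/5}$.

## VI. Conclusion

With superlinear information and no known final time, optimal exploration consists of isolated, repeated pulses. They are geometrically spaced when the horizon is unknown, and locally periodic in the drift model (5). In both cases we obtained the exact leading term of the actual regret.

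The results are asymptotic and require inputs of growing amplitude, a requirement that Proposition 1 shows to be unavoidable. Vector parameters, non-Gaussian noise and drift in measurements that are non-linear in the parameter are not covered.

## Appendix

### A. Proof of Lemma 1

Evaluate $q,A,\chi,\kappa,K$ at $\theta^*$. Let $\check\theta(u)$ be the point of $I_N$ whose image under $U$ is nearest to $u$. For a suitable $M$, all large $N$, all $\theta\in I_N$ and all $u$,
$$r(u,\theta)\ge(1-\eta)\big[qu^21\{|u|\ge M\}+A(\check\theta(u)-\theta)^2\big], \tag{8}$$
$$h_\theta(u,\theta)^2\le(1+\eta)\chi^2|u|^{2k}1\{|u|\ge M\}+C\big(r(u,\theta)+N^{-1/2}\big). \tag{9}$$

To check (8), note that $(\check\theta-\theta)^2\le N^{-1/2}$. For $|u|\ge M$, use the limit in Assumption 1. For $u$ near $U(\theta^*)$, use continuity and $|u-U(\theta)|\ge|U(\check\theta(u))-U(\theta)|$. For the remaining $u$, $r$ is bounded away from zero. Inequality (9) follows from Assumption 2 when $|u|\ge M$. Otherwise it follows from the Lipschitz property and $h_\theta(U(\theta^*),\theta^*)=0$.

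Fix $t\le LN$ and write $\check\theta=\check\theta(u_t)$. Let $p$ be the posterior density of $\theta$ given the seed and $y_1,\dots,y_{t-1}$, and let $\phi=p'/p$. Both $p$ and $p'$ vanish at the ends of $I_N$. Hence, under the posterior, $(\check\theta-\theta)\phi$ has mean $1$, and $\phi^2$ has the same mean as
$$-\phi'=-(\log\varpi_N)''+\sum_{s<t}h_\theta(u_s,\theta)^2-\mathcal N_t,\qquad \mathcal N_t=\sum_{s<t}h_{\theta\theta}(u_s,\theta)e_s .$$
For any weight $W$ determined by the conditioning variables, $(\check\theta-\theta)^2\ge2W(\check\theta-\theta)\phi-W^2\phi^2$. Therefore
$$\mathbb E(\check\theta-\theta)^2\ge2\,\mathbb EW-\mathbb E[-W^2\phi'] . \tag{10}$$

Choose $W=W_t=[(1+\eta)\chi^2\kappa^kJ(t-1)]^{-1}$. This weight is non-increasing in $t$ and at most $CN^{\gamma-1}$. We bound the three terms of $\mathbb E[-W_t^2\phi']$, using $\gamma<1/2$.

*Prior term.* We have $\mathbb E|(\log\varpi_N)''|\le CN^{1/2}$, so its contribution is $O(N^{2\gamma-3/2})=o(N^{\gamma-1})$.

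*Information term.* By (9) and $\bar R_{LN}=O(N^\gamma)$, its contribution is at most
$$\mathbb EW_t+CN^{2\gamma-2}(N^\gamma+N^{1/2})=\mathbb EW_t+o(N^{\gamma-1}).$$

*Martingale term.* The weight $W_{s+1}$ is known before $e_s$ is drawn. Thus $Y_j=\sum_{s\le j}W_{s+1}h_{\theta\theta}(u_s,\theta)e_s$ is a martingale given $\theta$. Its conditional variances sum to at most
$$C\sum_{s\le LN}\frac{1+x_s^k}{J(s)^2}\le C\Big(\frac{LN}{J(0)^2}+\frac1{J(0)}\Big)=o(1).$$
Summation by parts gives $W_t|\mathcal N_t|\le2\max_{j<t}|Y_j|$. By Doob's inequality, $\mathbb E[W_t^2|\mathcal N_t|]=o(N^{\gamma-1})$.

Consequently $\mathbb E(\check\theta-\theta)^2\ge\mathbb EW_t-o(N^{\gamma-1})$, uniformly in $t\le LN$. Insert this in (8), use $q\kappa=K$ and $AW_t=K/((1+\eta)J(t-1))$, and sum over $t\le T$. This gives (1). ∎

### B. Proof of Lemma 2

With $\ell=e^{2a}$,
$$\frac{kD(\ell)^\gamma}{\log\ell}=\frac{(1-\gamma)^{1-\gamma}}{\gamma}\cdot\frac{(2\sinh a)^{2\gamma}}{2a}. \tag{11}$$
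The logarithmic derivative in $a$ is $(2\gamma a\coth a-1)/a$. Since $a\coth a$ increases from $1$ to $\infty$, the unique minimizer is $a_k$ and the minimum is $\rho_k$. Together with (2), this proves $\Delta\ge0$ and the equality case.

Put $F=X+D(\ell)X^{-k}$. The ratio $(\log\ell)/F$ tends to zero when $(X,\ell)$ leaves compact subsets of $(0,\infty)\times(1,\infty)$. Indeed, (11) tends to infinity as $\ell\to1$ or $\ell\to\infty$, and for $\ell$ in a compact set $F\to\infty$ as $X\to0$ or $X\to\infty$. Away from its unique maximizer, the ratio is therefore bounded away from its maximum. This gives $\Delta\ge cF\ge c'(X+\log\ell)$.

Differentiating (11) at its minimizer gives
$$\frac{d\log\rho_k}{d\gamma}=-\log(1-\gamma)-1+2\log(2\sinh a_k)-\frac1\gamma<0,$$
because $-\log(1-\gamma)<1$ and $2\log(2\sinh a_k)<2a_k<1/\gamma$. As $k\downarrow1$, we have $a_k\to0$ and $1-2\gamma=O(a_k^2)$, so $\rho_k\to\sqrt2$. As $k\to\infty$, we have $2\gamma a_k=\tanh a_k\to1$, so $\rho_k\to e$. ∎

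### C. Proof of Theorem 1: lower bounds

Choose $\theta^*\in Z$ with $K(\theta^*)=K^*$.

*Known horizon.* We may assume that the regret is $O(T^\gamma)$. Apply Lemma 1 with $N=T$ and $L=1$. With $Y=\sum_{t\le T}x_t$, we have $J(T)\le(Y+\eta^{1/k}T^\gamma)^k$. By (2), $\mathcal C(T)\ge(c_k-\eta^{1/k})T^\gamma$. Let $\eta\to0$.

*Unknown horizon.* Suppose that the left side of (4) equals $bK^*<\infty$, and put $b_\eta=(b+\eta)/(1-2\eta)$. For fixed $\eta,L$ and large $N$, Lemma 1 gives
$$\mathbb E\,\mathcal C(t)\le b_\eta t^\gamma\qquad(N\le t\le LN). \tag{12}$$
Define
$$z(t)=\frac{J(t)}{t^{1-\gamma}},\qquad g=\gamma\rho_kc_k,\qquad \psi(z)=\frac{z^{-1}+g\log z}{1-\gamma}.$$
Between jumps of $J$, we have $t\dot z=-(1-\gamma)z$. Hence
$$t^{-\gamma}d\mathcal C=\frac{dt}{tz}=g\,\frac{dt}t+d\psi(z).$$

At a jump, put $X_t=t^{-\gamma}x_t$ and $\ell_t=J(t)/J(t-)$. Since $k\gamma=1-\gamma$, the value of $z$ moves from $X_t^k/(\ell_t-1)$ to $\ell_t$ times that number. Substitution shows that $X_t$ equals the jump of $\psi(z)$ plus $\Delta(X_t,\ell_t)$. Writing $\Sigma$ for the sum of $\Delta(X_t,\ell_t)$ over the jumps in $(N,LN]$, we obtain the pathwise identity
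$$\int_{(N,LN]}t^{-\gamma}d\mathcal C(t)=g\log L+\psi(z(LN))-\psi(z(N))+\Sigma . \tag{13}$$

By integration by parts and (12), the left side has mean at most $b_\eta(1+\gamma\log L)$. For the boundary terms, let $t\geq N$ and $Y=t^{-\gamma}\mathcal C(t)$. Then $1/z(t)\le Y$ and $z(t)\le1+Y^k$, so
$$|\log z(t)|+|\psi(z(t))|\le C(1+Y), \tag{14}$$
where $C$ depends only on $k$. Taking expectations in (13) yields
$$\mathbb E\Sigma\le\gamma(b_\eta-\rho_kc_k)\log L+C(1+b_\eta). \tag{15}$$
By Lemma 2, $\Sigma\ge0$. Letting $L\to\infty$ and then $\eta\to0$ gives $b\ge\rho_kc_k$. ∎

### D. Proof of Theorem 1: upper bounds

All $o(1)$ terms here are uniform in $\theta$ and $\xi$. We use one elementary fact. If $F$ is monotone on an interval containing $\theta$, with $|F'|\ge d>0$, and $\hat\theta$ minimizes $|F|$ there, then
$$|\hat\theta-\theta|\le|F(\theta)|/d. \tag{16}$$
Note also that $h_\theta(u,\vartheta)$ has one sign for all large positive $u$ and all $\vartheta\in\Theta$.

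*Pilots.* Their total regret up to time $T$ is $O((\log T)^{(k+1)/(2k)})=o(\log T)$. By (16), a pilot at a large time $s$ has error at most $C|e_s|(\log s)^{-(k+1)/4}$.

Let $\mathcal E_t$ be the event that $|\tilde\theta_s-\theta|\le\omega_t$ for all $s\in[\sqrt t,t]$. It involves at most three pilots, all at times at least $t^{1/4}$. Its failure requires one of their noises to exceed $c(\log t)^{(k+3)/8}$ in absolute value. As $(k+3)/8>1/2$, we get $\mathbb P(\mathcal E_t^c)\le Ct^{-2}$. Each step costs at most $Ct^\gamma$, so these failures contribute $O(1)$ in total.

On $\mathcal E_t$ we have $\theta\in B_t$, and every exploitation input used during $[\sqrt t,t]$ is within $C\omega_t$ of $U(\theta)$. An exploitation step at time $t$ costs $(A(\theta)+o(1))(\hat\theta_t-\theta)^2$. In both cases below, $F_t(\theta)=\sum_{\mathcal T}d_se_s$, and the set $\mathcal T$ and weights of that case depend only on $\xi$. This sum has second moment $\sum_{\mathcal T}d_s^2$ given $\xi$.

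*Case $S(\tilde\theta_t)>\sqrt{\omega_t}$.* On $\mathcal E_t$, each $h_\theta(u_s,\vartheta)$ with $s\in\mathcal T$ and $\vartheta\in B_t$ is within $C\omega_t$ of $h_\theta(U(\tilde\theta_t),\tilde\theta_t)$. Also $|\mathcal T|=(1-o(1))t$. By (16), this case contributes at most
$$\frac{(1+o(1))A(\theta)}{t\,\max\{S(\theta)^2,\omega_t\}} \tag{17}$$
to the expected regret at time $t$.

*Case $S(\tilde\theta_t)\le\sqrt{\omega_t}$.* On $\mathcal E_t$, every slot $s\in\mathcal T$ satisfies $S(\tilde\theta_s)\le\sqrt{\omega_t}+C\omega_t\le2\sqrt{\omega_s}$, so its pulse was applied. Thus, on $B_t$,
$$|F_t'|\ge(1-o(1))\,\chi(\kappa X^*)^{k/2}\sum_{\mathcal T}d_s^2 .$$
By (16), this case contributes at most $(1+o(1))K(\theta)(X^*)^{-k}\,\mathbb E[1/\sum_{\mathcal T}d_s^2]$.

Let $t_-$ be the last slot before $t$. Then $\sum_{\mathcal T}d_s^2=(1+o(1))\,t_-^{1-\gamma}\lambda/(\lambda-1)$. The variable $\log_\Lambda(t/t_-)$ is bounded and asymptotically uniform on $[0,1]$. Hence
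$$\mathbb E\Big[1\Big/\sum_{\mathcal T}d_s^2\Big]=(1+o(1))\,t^{\gamma-1}\frac{(\lambda-1)^2}{\lambda\log\lambda}=(1+o(1))\,t^{\gamma-1}\frac{D(\lambda)}{\log\Lambda}.$$

*Summation.* On $\mathcal E_t$, a pulse at time $t$ costs $(1+o(1))K(\theta)X^*t^\gamma$. The expected sum of $t^\gamma$ over the slots up to $T$ is $(1+o(1))T^\gamma/(\gamma\log\Lambda)$.

On $\mathcal E_t$, a pulse or the second case can occur only if $S(\theta)\le3\sqrt{\omega_t}$. By compactness, this implies $K(\theta)\le K^*+o(1)$. The terms (17) sum to at most a power of $\log T$. Therefore
$$\sup_\theta R_T\le(1+o(1))\frac{K^*T^\gamma}{\gamma\log\Lambda}\big[X^*+D(\lambda)(X^*)^{-k}\big]=(1+o(1))\,\rho_kc_kK^*T^\gamma,$$
by (2), (3) and $1/(\gamma\log\Lambda)=k/\log\lambda$.

For fixed $\theta\notin Z$, eventually $S(\theta)>3\sqrt{\omega_t}$. Only (17) and the pilots then contribute more than $O(1)$, which proves the logarithmic bound.

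*Known horizon.* Apply one pilot $u_1=(\log T)^{(k+1)/(4k)}$. Restrict all estimates to the $\omega_T$-neighbourhood of its estimate $\tilde\theta$, which contains $\theta$ except with probability $O(T^{-2})$.

If $S(\tilde\theta)\le\sqrt{\omega_T}$, apply $u_2=(\kappa(\tilde\theta)(kT)^\gamma)^{1/2}$, estimate $\theta$ from this pulse, and keep the resulting exploitation input. As in the second case, the regret is at most
$$(K^*+o(1))\big[(kT)^\gamma+T(kT)^{-k\gamma}\big]=(c_kK^*+o(1))T^\gamma .$$
Otherwise exploit at every step, using the unweighted equation with all measurements after the pilot. As in the first case, the regret is $O(\omega_T^{-1}\log T)$. ∎

### E. Proof of Theorem 2

We continue Appendix C with $b=\rho_kc_k$. Fix a small $\zeta'>0$ and call a jump of $J$ *good* if $|X_t-X^*|+|\ell_t-\lambda|\le\zeta'$. By Lemma 2,
$$\sum_{\text{other jumps}}(X_t+\log\ell_t)\le C_{\zeta'}\Sigma. \tag{18}$$

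For large $N$, every pulse in $(N,LN]$ is a jump with $X_t\ge\zeta/\kappa(\theta^*)$. So at most $C_{\zeta'}\Sigma$ pulses are not good. Conversely, for small $\zeta'$, every good jump is a pulse with the required amplitude.

Let $n_g$ count the good jumps in $(N,LN]$. We have
$$\sum_{N<t\le LN}\log\ell_t=(1-\gamma)\log L+\log z(LN)-\log z(N).$$
Together with (12), (14) and (18), this gives
$$\mathbb E|n_g-\log_\Lambda L|\le C\zeta'\log L+C_{\zeta'}(\mathbb E\Sigma+1).$$

Now let $t<t'$ be consecutive good jumps. Then
$$z(t)=\frac{\lambda (X^*)^k}{\lambda-1}+O(\zeta'),\qquad z(t'-)=\frac{(X^*)^k}{\lambda-1}+O(\zeta'),$$
$$0\le z(t'-)-z(t)(t/t')^{1-\gamma}\le\Big(\sum_{t<s<t'}X_s\Big)^k .$$
If the last sum is at most $\zeta'$, there is no pulse between $t$ and $t'$, and $t'/t=\Lambda+O(\zeta')$. The pulse $t$ is then regular, provided $\zeta'$ is small. By (18), the sum exceeds $\zeta'$ for at most $C_{\zeta'}\Sigma$ such pairs.

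The expectation in the theorem is thus at most $C\zeta'\log L+C_{\zeta'}(\mathbb E\Sigma+1)$. Apply (15), and take the limits $N\to\infty$, $L\to\infty$, $\eta\to0$ and $\zeta'\to0$ in this order. ∎

### F. Proof of Theorem 3

Introduce the scales
$$\delta=\epsilon^{1/(2k^2+k)},\qquad v=\delta^{2k^2},\qquad n=v/\epsilon^2 .$$
They satisfy $nv=\delta^{-2k}=v^{-1/k}$ and $\sqrt v=o(\delta)$. The claim is that $\mathcal J/(v\delta)\to p_0\int G(|\mu|^k)d\mu$, where $p_0$ is the density of $\vartheta_t$ at zero. The integral is finite because $G$ is bounded and $G(\beta)\le1/\beta$.

With $w_t=P_t/v$, (6) becomes
$$w_{t+1}=\frac{(1-\epsilon^2)w_t}{1+v|u_t|^{2k}w_t}+\frac1n . \tag{19}$$
Divide time into blocks of $\lfloor Ln\rfloor$ steps, with $L\geq2$ fixed.

*Lower bound.* Consider any policy and any block, and number its steps from 1. Condition on the earlier history and on $\vartheta_1=\mu\delta$. Let $m_t,P_t$ now denote the Kalman filter that is given this extra information. Then (6) and (19) hold with $w_1=0$, so $w_t\le L$. Put $\beta=|\mu|^k$ and $X_t=(u_t-m_t)^2/(nv)$. The conditional regret of the block is
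$$nv\,\mathbb E\sum_t(X_t+w_t/n).$$

The difference $|m_t-\vartheta_1|$ is bounded by the conditional expectation of $\max_s|\vartheta_s-\vartheta_1|$. This is a martingale in $t$ with mean $O(\sqrt v)=o(\delta)$. Hence $\max_t|m_t/\delta-\mu|\to0$ in probability, uniformly over policies.

For $y,y'\ge0$ and any $\eta'>0$,
$$(y+y')^{2k}\le(1+\eta')(y^{2k}+y'^{2k})+C_{\eta'}\,y^{2k-2}y'^2 .$$
This is seen by treating separately the cases where one of $y,y'$ is much smaller than the other. Apply it with $y=|m_t|$ and $y'=|u_t-m_t|$, and use $v/\delta^2\to0$. For any $\eta>0$, with probability tending to one,
$$v|u_t|^{2k}\le\frac{\beta^2+\eta}n+(1+\eta)X_t^k+\eta X_t\qquad\text{throughout the block.} \tag{20}$$

We may assume $G(\beta)>0$. Fix $0<\Gamma<G(\beta)$. Define $\Psi$ by $\Psi(0)=0$, $\Psi'(w)=(\Gamma-w)/(1-\beta^2w^2)$ for $w\le\Gamma$, and $\Psi'(w)=0$ for $w>\Gamma$. Since $\beta\Gamma<1$, the derivative is Lipschitz, $0\le\Psi'\le\Gamma$ and $0\le\Psi\le\Gamma^2$. Moreover,
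$$w+\Psi'(w)(1-\beta^2w^2)\ge\Gamma,\qquad \Psi(b)-\Psi(a)\le(a^{-1}-b^{-1})^{1/k}\quad(0<a<b). \tag{21}$$
For $b\le\Gamma$, the second inequality restates $G(\beta;a,b)\ge\Gamma$. It extends to $b>\Gamma$ because $\Psi$ is constant there.

Define $a_t\le w_t$ by $a_t^{-1}=w_t^{-1}+(1+\eta)X_t^k+\eta X_t$, with $a_1=0$. The function $p\mapsto\Psi(1/p)$ is Lipschitz. With (21), this gives
$$\Psi(w_t)-\Psi(a_t)\le(1+C\eta)X_t .$$
By (19) and (20), $w_{t+1}\ge a_t+(1-(\beta^2+\eta)a_t^2-o(1))/n$. By (21) again,
$$\Psi(w_{t+1})-\Psi(a_t)\ge(\Gamma-w_t-C\eta-o(1))/n .$$
Combining these two inequalities and summing over the block gives
$$(1+C\eta)\sum_t(X_t+w_t/n)\ge L(\Gamma-C\eta-o(1))-\Gamma^2 .$$

Let $\epsilon\to0$, then $\eta\to0$ and $\Gamma\uparrow G(\beta)$. The conditional regret per step, divided by $v$, has lower limit at least $(G-G^2/L)_+$, uniformly over policies and blocks. The variable $\vartheta_1$ has the stationary law, so Fatou's lemma gives
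$$\liminf_{\epsilon\to0}\frac{\mathcal J}{v\delta}\ge p_0\int\big(G-G^2/L\big)_+\,d\mu .$$
Let $L\to\infty$.

*Upper bound.* Let $\mathcal A$ be a finite set of pairs $0<a<b$ containing $(1/4,1/2)$. Define $\hat G$ as in (7), with the infimum restricted to the admissible pairs in $\mathcal A$. It is bounded and at most $1/\beta$. As $\mathcal A$ increases to all rational pairs, $\int\hat G(|\mu|^k)d\mu$ decreases to $\int G(|\mu|^k)d\mu$. It therefore suffices to attain $\hat G$.

Fix $B$ larger than $1$, $2\sup\hat G$ and every $b$ in $\mathcal A$. Return to the ordinary Kalman filter, and use the following rule.

- With $\beta=|m_t/\delta|^k$, select the guard pair $(a,b)=(1,B)$ if $\hat G(\beta)=1/\beta$. Otherwise select the first minimizing pair in $\mathcal A$.
- If $w_t<b$, apply $u_t=m_t$. Otherwise apply the pulse $u_t>0$ with $vu_t^{2k}=a^{-1}-w_t^{-1}$.

The functions being compared are analytic in $\beta$, so the selection is locally constant outside a countable set.

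By (19), $w_t\le B+1$ for $t\ge2$. Each pulse lowers $w_t$ by at least a constant, while $w_t$ rises by at most $1/n$ per step. So each block after the first has at most $CL$ pulses, each with $(u_t-m_t)^2\le C(nv+m_t^2)$.

Consider a block after the second, and let $\mu\delta$ be the value of $\vartheta$ at its start. Call the block *typical* if $|\mu\delta|\le\log(1/\epsilon)$ and $|m_t-\mu\delta|\le\delta^k$ throughout this block and the preceding one. Both $m_t-\vartheta_t$ and $\vartheta_t-\mu\delta$ have Gaussian tails on the scale $\sqrt v=\delta^{k^2}$. An atypical block thus has probability smaller than any power of $\epsilon$. Since $\mathbb Em_t^4\le C$, such blocks are negligible by the Cauchy–Schwarz inequality.

On a typical block, let $f$ be the mean of $((u_t-m_t)^2+P_t)/v$, and put $\beta=|\mu|^k$. We need two pathwise bounds.

First, $f\le C\min\{1,|\mu|^{-k}\}$ for small $\epsilon$, with $C$ independent of $L$. For bounded $\mu$ this follows from the pulse count. For large $|\mu|$ the guard pair is selected, as $G(\beta)=1/\beta$ for large $\beta$ by the last part of this proof. At a step without a pulse, (19) gives
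$$w_{t+1}\le w_t+(1-c\beta^2w_t^2)/n,$$
since $\beta^2/n=o(1)$. So no pulse occurs after the first step of the preceding block. While $w_t\ge C/\beta$, its reciprocal increases by at least $c\beta^2/n$ per step. Hence $w_t\le C'/\beta$ within $n$ steps, and it stays below such a level. This proves the bound.

Second, for almost every fixed $\mu$, the selected pair is constant on the block when $\epsilon$ is small. Between pulses, (19) is then an Euler scheme for $\dot w=1-\beta^2w^2$, with step $1/n$ and local error $o(1/n)$.

- With a pair from $\mathcal A$, after a bounded transient $w$ cycles from $a$ to $b$. Each pulse then costs $nv((a^{-1}-b^{-1})^{1/k}+o(1))$.
- With the guard pair, there is at most one pulse, and $w$ relaxes to $1/\beta<B$.

In both cases $\limsup_{L\to\infty}\limsup_{\epsilon\to0}f\le\hat G(\beta)$, uniformly over typical blocks. Integrate against the stationary law of $\vartheta$, using the first bound for domination. This gives the upper bound.

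*The lazy region.* For $\beta>0$, (7) shows that $G(\beta)=1/\beta$ exactly when
$$(a^{-1}-b^{-1})^{1/k}\ge\beta^{-2}\log\frac{1+\beta b}{1+\beta a}\qquad\text{for all }0<a<b<1/\beta .$$
After rescaling $a$ and $b$ by $\beta$, this reads
$$\beta^{2+1/k}\ge\sup_{0<a<b<1}\,(a^{-1}-b^{-1})^{-1/k}\log\frac{1+b}{1+a}.$$
For fixed $a^{-1}-b^{-1}$, the logarithm increases with $b$, because $b^2/(1+b)>a^2/(1+a)$. The supremum is therefore obtained as $b\uparrow1$, and equals $\mu_*^{2k+1}$. ∎

### G. Proof of Proposition 1

(a) Use the prior $\varpi_T$. By Assumptions 2 and 3, for $\theta\in I_T$,
$$h_\theta^2\le C\big((u-U(\theta))^2+|u-U(\theta)|^{2k}+T^{-1/2}\big).$$
In both classes of policies, $\mathbb E|u_t-U(\theta)|^{2k}\le C\,\mathbb E(u_t-U(\theta))^2$. For the second class, this holds because $U(\hat\theta_t)$ and $\sigma_t$ are bounded and the cross term has mean zero.

Hence $\mathbb E[-\phi']\le C(\sqrt T+\bar R_T)$ in Appendix A. Using (10) with the best constant weight, and then (8), gives $\bar R_T\ge cT/(\sqrt T+\bar R_T)$. Thus $\bar R_T\ge c'\sqrt T$.

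(b) Use blocks of $\lfloor\epsilon^{-4/3}\rfloor$ steps and reveal $\vartheta_1$, as in Appendix F. With probability at least $c\,\epsilon^{1/(3k)}$, we have $|m_t|\le2\epsilon^{1/(3k)}$ throughout the block. Bounded inputs satisfy $|u_t|^{2k}\le C(|m_t|^{2k}+(u_t-m_t)^2)$. On this event, therefore, either $\sum(u_t-m_t)^2\ge\epsilon^{-2/3}$ or $\sum|u_t|^{2k}\le C\epsilon^{-2/3}$.

In terms of the precision $p=1/P$, the time update in (6) is $p\mapsto p/(1-\epsilon^2+\epsilon^2p)$. It is increasing and 1-Lipschitz for $p\ge1$. Comparison with the filter that has no measurements gives, for $t\geq2$,
$$\frac1{P_t}\le\frac1{1-(1-\epsilon^2)^{t-1}}+\sum_{s<t}|u_s|^{2k}.$$
In the second alternative, $P_t\ge c\,\epsilon^{2/3}$ on the second half of the block. In both alternatives the block costs at least $c\,\epsilon^{-2/3}$. Multiplying by the probability of the event and dividing by the block length gives $c\,\epsilon^{2/3+1/(3k)}$. ∎
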